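# A Short Proof of the Regret Bound for the Consensus-Based Distributed Exp3 Policy

Claude

*Autonomous unpublished manuscript*

**SUMMARY** This paper revisits the pseudo-regret bound of Nakamura, Hayashi, and Inuiguchi for a distributed Exp3 policy on directed time-varying networks. Their proof, like the classical analysis of Exp3, expands the exponential to second order and then controls the resulting variance term. We give a proof in which this term never arises. Only the weight of the chosen arm changes in a round, and uniform exploration bounds that change by a linear function of the observed reward. The only analytic tool is $1+x\le e^x$. The proof covers the whole original range of parameters and removes one term from the bound.

***key words:*** *adversarial bandit, Exp3, pseudo-regret, multi-agent system*

## 1. Introduction

In a multi-armed bandit problem, an agent selects one of several arms in each round and sees the reward of that arm only. It must therefore divide its trials between arms that have paid well and arms about which it knows little [1], [2]. When an adversary sets the rewards, the standard method is the Exp3 policy of Auer et al. [3], which mixes exponential weights with uniform exploration.

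Several authors have carried this problem to networks. Cesa-Bianchi et al. studied cooperation under delayed messages [4]. Bar-On and Mansour bounded the regret of each individual agent [5]. Yi and Vojnović analyzed a cooperative follow-the-regularized-leader method [6]. Nakamura et al. treated directed time-varying graphs with a consensus-based policy [7]. For $N$ agents, $K$ arms, a trade-off parameter $\alpha\in(0,1)$, and a learning parameter $0<\beta\le\alpha/K$, their main result [7, Theorem 1] is

$$\overline{\mathrm{Regret}}\le(\alpha+\beta K)R^*+\frac{1-\alpha}{\beta}N\ln K, \tag{1}$$

where $R^*$ is the expected total reward of the best fixed arm.

The proof in [7] follows [3] and rests on a quadratic upper bound for the exponential. The short textbook analyses [1], [2] also use a quadratic bound. They concern a different, loss-based update and do not give (1). For a single agent, Audibert and Bubeck obtained a bound without the term $\beta KR^*$ from their general analysis of implicitly normalized forecasters [8]. (We quote that result from memory and do not use it.)

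This paper proves (1), without the term $\beta KR^*$, by a two-line estimate of the growth of the total weight. The contribution is this argument; we claim no priority for the sharper bound. The use of the total weight as a potential is due to [3].

Section 2 describes the policy and the reward model. Section 3 gives the proof and compares it with earlier ones. Section 4 shows by two examples why the model must be read as in Sect. 2, and Sect. 5 concludes.

## 2. Distributed Exp3 Policy

Let $\mathcal V=\{1,\dots,N\}$, $\mathcal K=\{1,\dots,K\}$, and $\mathcal T=\{1,\dots,T-1\}$ be the sets of agents, arms, and times. Arm $k$ has reward $X_{i,k}(t)\in[0,1]$ for agent $i$ at time $t$. The network is described by given edge weights $a_{ij}(t)$, where $a_{ij}(t)=0$ if $j\ne i$ and there is no link from $j$ to $i$ at time $t$.

**Assumption 1:** The edge weights are nonnegative, and $\sum_{j\in\mathcal V}a_{ij}(t)=1$ for every $i$ and $t$.

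Fix $\alpha\in(0,1)$ and $0<\beta\le\alpha/K$. Each agent starts with equal positive weights $w_{i,k}(1)$. Their common value, which is $K^{-\nu}$ in [7], plays no role. At time $t$, agent $i$ draws an arm $k_i(t)$ from the distribution

$$p_{i,k}(t)=(1-\alpha)\frac{w_{i,k}(t)}{W_i(t)}+\frac{\alpha}{K},\qquad W_i(t)=\sum_{k\in\mathcal K}w_{i,k}(t). \tag{2}$$

It forms the consensus reward

$$Y_i(t)=\sum_{j\in\mathcal V}a_{ij}(t)X_{j,k_i(t)}(t)\in[0,1] \tag{3}$$

and updates its weights by

$$w_{i,k}(t+1)=w_{i,k}(t)e^{\beta\hat X_{i,k}(t)},\qquad
\hat X_{i,k}(t)=\begin{cases}Y_i(t)/p_{i,k}(t),&k=k_i(t),\\ 0,&k\ne k_i(t).\end{cases} \tag{4}$$

The rewards may be random and may depend on the past. As usual, given the history before time $t$, the draws $k_i(t)$ are independent of each other and of the rewards at time $t$. We write $\mathbb E_t$ for expectation conditional on this history.

In [7], the rewards follow the unconstrained model, in which an arm pays the same to every agent that chooses it. We need this only in conditional mean.

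**Assumption 2:** For every $k$ and $t$, the mean $\mu_k(t)=\mathbb E_t[X_{i,k}(t)]$ does not depend on $i$.

This covers both identical rewards and independent samples from a common distribution.

## 3. Regret Analysis

As in [7], the pseudo-regret is

$$\overline{\mathrm{Regret}}=R^*-\sum_{i\in\mathcal V}\mathbb E\Big[\sum_{t\in\mathcal T}X_{i,k_i(t)}(t)\Big],\qquad
R^*=\max_{k\in\mathcal K}\sum_{i\in\mathcal V}\mathbb E\Big[\sum_{t\in\mathcal T}X_{i,k}(t)\Big].$$

Since $R^*\ge0$, the following theorem implies (1).

**Theorem 1:** Under Assumptions 1 and 2, the policy (2)–(4) satisfies

$$\overline{\mathrm{Regret}}\le\alpha R^*+\frac{1-\alpha}{\beta}N\ln K. \tag{5}$$

*Proof:* Fix $i$ and $t$. Let $w$ and $p$ be the weight and the probability of the chosen arm, and let $y=Y_i(t)$. Since $\beta y\le\alpha/K$, (2) gives

$$p-\beta y\ \ge\ (1-\alpha)\frac{w}{W_i(t)}\ >\ 0. \tag{6}$$

Only the weight of the chosen arm changes, and $e^x\le1/(1-x)$ for $x<1$. Hence, by (6),

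$$W_i(t+1)-W_i(t)=w\,(e^{\beta y/p}-1)\ \le\ \frac{w\beta y}{p-\beta y}\ \le\ \frac{\beta y}{1-\alpha}W_i(t). \tag{7}$$

As $\ln(1+x)\le x$, the quantity $\ln W_i$ grows by at most $\beta Y_i(t)/(1-\alpha)$ in round $t$. Summing over $t$ and using (4) with $W_i(1)=Kw_{i,k}(1)$, we obtain, for every arm $k$,

$$\beta\sum_{t\in\mathcal T}\hat X_{i,k}(t)-\ln K=\ln\frac{w_{i,k}(T)}{W_i(1)}\le\ln\frac{W_i(T)}{W_i(1)}\le\frac{\beta}{1-\alpha}\sum_{t\in\mathcal T}Y_i(t). \tag{8}$$

Given the history and $k_i(t)=k$, both $Y_i(t)$ and $X_{i,k}(t)$ have mean $\mu_k(t)$ by Assumptions 1 and 2. Since $k_i(t)=k$ has conditional probability $p_{i,k}(t)$,

$$\mathbb E_t[\hat X_{i,k}(t)]=\mathbb E_t[X_{i,k}(t)],\qquad \mathbb E_t[Y_i(t)]=\mathbb E_t[X_{i,k_i(t)}(t)]. \tag{9}$$

Let $k$ attain $R^*$. Taking expectations in (8) and summing over $i$ gives

$$\beta R^*-N\ln K\le\frac{\beta}{1-\alpha}\big(R^*-\overline{\mathrm{Regret}}\big),$$

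which rearranges to (5). □

Inequality (8) holds on every sample path for arbitrary rewards in $[0,1]$. The reward model enters only through the two identities (9). The proof in [7] invokes both of them in expectation, the first as unbiasedness and the second in its last line. Thus the present proof needs no additional hypothesis.

In [7], the reward of an unchosen arm is also set to zero by convention. This does not affect the theorem. Zeroing the arms that no agent chooses leaves the run and the collected rewards unchanged and can only lower $R^*$. This preserves (5), which is an upper bound on $(1-\alpha)R^*$. If instead $X_{i,k}(t)$ is zeroed in every formula whenever $k\ne k_i(t)$, then $\overline{\mathrm{Regret}}\le0$ and (5) is trivial.

The sublinear bound of [7, Proposition 1] follows with the same parameters and with the factor $2/c$ reduced to $3/(2c)$.

**Proposition 1:** Let $K\ge2$, $0<c<1$, $R>0$, and $R\ge R^*$. Under Assumptions 1 and 2, the choice $\beta=\min\{c/K,\sqrt{N\ln K/(2RK)}\}$ and $\alpha=\beta K$ gives

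$$\overline{\mathrm{Regret}}\le\frac{3}{2c}\sqrt{2NRK\ln K}.$$

*Proof:* Put $S=\sqrt{2NRK\ln K}$. If $\beta<c/K$, then (5) gives $\overline{\mathrm{Regret}}\le\beta KR+(N\ln K)/\beta=3S/2$. Otherwise $2c^2R\le NK\ln K$, and so $\overline{\mathrm{Regret}}\le R\le S/(2c)$. □

We now compare the arguments. The proofs in [3] and [7] contain four steps that are absent here (equation numbers are those of [7]):

1. a quadratic expansion of the exponential, in (12);
2. an estimate of the first-order sum over the arms, in (14);
3. an estimate of the second-order sum over the arms, in (15);
4. a comparison of the accumulated second-order term with $KR^*$, in (20).

Our inequalities (6) and (7) replace all four. The classical proof uses the exploration term $\alpha/K$ to keep the exponent at most one, but discards it when comparing $w/W_i(t)$ with $p$. Keeping it in that comparison pays for the entire nonlinearity of the exponential. The framework of implicit normalization [8] is not needed either.

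Related devices appear elsewhere. The factor $p/(p-\beta y)$ behind (7) also underlies the logarithmic reward estimate of Audibert and Bubeck [8]. Shifted denominators are the basis of implicit exploration, introduced by Kocák et al. [9] and analyzed by Neu through a rational bound on the logarithm [10]. Zimmert and Marinov bias the losses to compensate for a second-order term [11]. These devices modify the estimator, whereas here the shift occurs only in the analysis. Zhang et al. apply $e^{-x}\le1/(1+x)$ to loss-based Exp3, where a second-order term remains [12, Proposition A.4].

## 4. Examples

The reward model of [7] is stated in words. The following examples, which are not needed for the proof, show that (1) itself fails under two looser readings.

Let $N=2$, let $K$ be even, and set $T-1=K^2/4$, $\alpha=1/8$, and $\beta=\alpha/K$. The right-hand side of (1) is then $R^*/4+14K\ln K$. Take $a_{11}=a_{22}=\varepsilon$ and $a_{12}=a_{21}=1-\varepsilon$, and first let $\varepsilon=0$.

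*Agent-dependent means.* Drop Assumption 2. Let $X_{1,1}(t)=1$ and let all other rewards be zero. Then $Y_1(t)=0$ for every $t$, so agent 1 always draws uniformly. Hence $R^*=K^2/4$ and $\overline{\mathrm{Regret}}=(1-1/K)R^*$.

*Censored reports.* Suppose that agent $j$ contributes to (3) only when $k_j(t)=k_i(t)$, while $R^*$ is still computed from the uncensored rewards. Let arm 1 pay one to both agents and let all other arms pay zero. The weights stay uniform until both agents draw arm 1 in the same round, which happens within the horizon with probability at most $(T-1)/K^2=1/4$. Each agent therefore earns at most $1/4+1/K$ per round in expectation. Hence $R^*=K^2/2$ and $\overline{\mathrm{Regret}}\ge(3/4-1/K)R^*$.

In both cases (1) is violated for large $K$. For fixed $K$, the expected collected reward is a finite sum of continuous functions of $\varepsilon$. The violation therefore persists for small $\varepsilon>0$, where all edge weights are positive as [7] requires.

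## 5. Conclusion

We proved the pseudo-regret bound of the consensus-based distributed Exp3 policy without a second-order expansion or a variance estimate. The condition $\beta\le\alpha/K$ bounds the relative growth of each agent's total weight by $\beta/(1-\alpha)$ times its consensus reward. Summing and taking expectations gives the theorem of [7] with the term $\beta KR^*$ removed. Like the original bound, the result does not depend on the connectivity of the network, so it does not quantify any gain from communication.
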